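# On Lyapunov's Transcendental Case and the Degree of Stability of Analytic Periodic Planar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a Hopf point, the first nonzero Lyapunov coefficient decides stability and fixes the algebraic decay rate. For time-periodic systems, Lyapunov left undecided the transcendental case, in which every coefficient vanishes. This paper treats that case for real-analytic planar systems with Floquet multipliers $e^{\pm2\pi i\omega_0}$, $\omega_0$ irrational. If $\omega_0$ is a Brjuno number, or if the period map is not formally linearizable, we prove that the equilibrium is then stable and surrounded by invariant curves. Neither area preservation nor reversibility is assumed. Under the same hypotheses, every asymptotically stable equilibrium therefore has a finite, attained, even degree of stability, certified by a Lyapunov function that is polynomial in the state. The Brjuno numbers are exactly the irrational frequencies at which vanishing of all coefficients always implies stability.

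## I. Introduction

Asymptotic stability says that trajectories converge, but not how fast. Narter and Incer [1] grade it by a *degree*: degree $0$ means exponential decay, and degree $m>0$ means decay of order $t^{-1/m}$. They observe that an asymptotically stable equilibrium may have no finite degree. They also ask for ways to compute the degree from leading terms and to certify it by smooth Lyapunov functions. These questions depend on a more basic one. Must the mechanism that stabilizes an analytic system appear at a finite order?

Consider their motivating case, the Hopf point. The formal radial dynamics are
$$\dot r=r(a_1r^2+a_2r^4+\cdots),$$
where the $a_l$ are the Lyapunov coefficients. If the first nonzero coefficient $a_l$ is negative, the degree is $2l$. For an analytic *autonomous* planar system, the Poincaré–Lyapunov center theorem completes the picture: if all coefficients vanish, all nearby orbits are closed. The sequence of degrees $2,4,6,\dots$, which starts with the Hopf and Bautin points, thus accounts for every attracting case.

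The degree is defined for time-varying systems as well, and there the argument breaks down even for periodic coefficients. Lyapunov [2] extended his test to periodic systems but left undecided the *transcendental case*, in which all coefficients vanish. There is no longer a scalar analytic return map to which the identity theorem applies. The normal form may diverge, and resonances may accumulate at the equilibrium. A radial drift smaller than every power of $r$ would be invisible to the coefficients. It could make the origin unstable, or asymptotically stable with no finite degree.

**Contributions.** We consider analytic periodic planar systems with irrational frequency $\omega_0$, assuming that $\omega_0$ is Brjuno or that the period map is not formally linearizable. For these systems we show that no such drift exists.

The main new result is Theorem IV.1. An analytic planar map that is only *formally* conjugate to a nonlinear twist, at any irrational frequency, has true invariant curves accumulating at its fixed point. Combined with classical results, this gives a center–focus theorem for the systems above (Theorem IV.2). For them, asymptotic stability is equivalent to having a finite even degree, and to having a certificate that is polynomial in the state (Corollary IV.3). A theorem of Yoccoz shows that the arithmetic hypothesis in the center–focus theorem cannot be weakened (Example IV.6).

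## II. Related Work

The degree framework and its Lyapunov characterization are due to [1]. Jagt and Peet [3] characterize the rate and gain for a prescribed decay law. The converse theorems in both papers start from a decay estimate, whereas we derive one from asymptotic stability alone. Gasanov [4] gives finite-order tests for two oscillatory modes, with an exhaustive sign alternative when the equations have an exact analytic rotational form. For polynomial systems of sufficiently high dimension, stability is undecidable [5].

Invariant curves near an elliptic point with twist are classical for area-preserving maps [6] and reversible maps [7]. Bibikov and Pliss [8] and Bibikov [9] brought Kolmogorov–Arnold–Moser (KAM) methods to transcendental cases. Their papers are the closest in subject, although we have not had access to the originals. Stolovitch [10] treats suitable perturbations of integrable holomorphic fields. The KAM results known to us assume a structure that removes the radial drift for a whole range of frequencies. Our hypothesis concerns one formal series at one frequency. Elliptic points with an invariant foliation or an analytic first integral are studied in [11], [12]. The formally linearizable case is covered by Rüssmann [13], Raissy [14], and Yoccoz [15].

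The proof uses several existing ideas. The modifying terms are Moser's [16], and the Newton step adapts the reduction of order used by Levi and Moser [17]. The use of complex frequencies to connect different KAM curves goes back to Kolmogorov, Arnold, and Herman; see [18], [19]. The uniqueness theorems in those two papers start from data on a set of frequencies.

The closest method is Krikorian's no-screening principle [20], which propagates smallness across a domain with resonant holes in the area-preserving setting. At distance $\tau$, the resulting bounds have the form $\exp(-\tau^{-\gamma})$ with $\gamma<1$. Uniqueness in a half-plane requires a bound smaller than $\exp(-C/\tau)$ for every $C$. We reach that threshold along a sequence of scales, using the logarithmically wide analyticity strip near an elliptic point and an uneven schedule for spending its width.

## III. Degree of Stability and Lyapunov Coefficients

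Consider
$$\dot x=f(t,x),\qquad x\in\mathbb R^2,\qquad f(t+1,x)=f(t,x),\qquad f(t,0)=0.\tag{1}$$
We assume that $f$ is *analytic*: for some complex ball $B$ about $0\in\mathbb C^2$, it extends to a continuous function on $\mathbb R\times B$ that is holomorphic in $x$. Solutions are written $x(t,t_0,x_0)$, and $P(x)=x(1,0,x)$ is the period map. Throughout, the eigenvalues of $P'(0)$ are $e^{\pm2\pi i\omega_0}$ with $\omega_0$ irrational. The symbol $\asymp$ denotes two-sided bounds with positive constants. By Gronwall's inequality, small solutions satisfy $\|x(t)\|\asymp\|x(t')\|$ when $|t-t'|$ is bounded.

**Definition III.1 (Degree [1]).** For $m>0$, the origin admits a *uniform degree-$m$ estimate* if there are $c,\alpha,r>0$ such that
$$\|x(t,t_0,x_0)\|\le c\|x_0\|\bigl(1+m\alpha\|x_0\|^m(t-t_0)\bigr)^{-1/m}$$
whenever $\|x_0\|<r$ and $t\ge t_0$. For $m=0$, the bound is $c\|x_0\|e^{-\alpha(t-t_0)}$. The origin is *uniformly degree-$m$ stable* if $m$ is the least number admitting such an estimate.

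Identify $\mathbb R^2$ with $\mathbb C$. By the Poincaré–Dulac theorem, a real formal change of coordinates conjugates $P$ to
$$z\mapsto z\exp\Bigl(a(|z|^2)+2\pi i\bigl(\omega_0+b(|z|^2)\bigr)\Bigr),\tag{2}$$
where $a(I)=\sum_{l\ge1}a_lI^l$ and $b(I)=\sum_{l\ge1}b_lI^l$ are real formal series. Fix any such normalization.

**Definition III.2.** The $a_l$ are the *Lyapunov coefficients*. The system is in the *transcendental case* if $a=0$, and is *formally linearizable* if $a=b=0$. The frequency $\omega_0$ is a *Brjuno number* if the denominators $q_n$ of its continued-fraction convergents satisfy $\sum_n q_n^{-1}\log q_{n+1}<\infty$.

Almost every real number is a Brjuno number. The case $a\ne0$ is classical [2], and we record it in the form that certifies the degree.

**Proposition III.3.** *Let $a_l$ be the first nonzero Lyapunov coefficient. There is a function $V(t,x)$, $C^1$ and $1$-periodic in $t$ and polynomial of degree at most $2l+2$ in $x$, such that near the origin*
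$$V\asymp\|x\|^2,\qquad \operatorname{sign}(a_l)\,\dot V\asymp V^{1+l}.\tag{3}$$
*If $a_l<0$, the origin is uniformly degree-$2l$ stable. If $a_l>0$, every small nonzero solution leaves a fixed ball.*

*Proof.* Let $W$ be the squared modulus of a sufficiently high truncation of the normalizing coordinate. By (2),
$$W\asymp\|x\|^2,\qquad W\circ P-W=2a_lW^{l+1}+O(\|x\|^{2l+3}).$$
Choose a smooth, compactly supported $\psi\ge0$ with $\sum_{n\in\mathbb Z}\psi(t-n)=1$. Put $W_n=W(x(n,t,x))$ and
$$V(t,x)=\sum_n W_n\int_{t-n}^{t-n+1}\psi .$$
Each $W_n$ is constant along solutions, so $\dot V=\sum_n\psi(t-n)(W_{n+1}-W_n)$. This gives (3). Replacing $V$ by its Taylor polynomial of degree $2l+2$ in $x$ changes $V$ and $\dot V$ by $O(\|x\|^{2l+3})$, and hence preserves (3).

If $a_l<0$, then $\frac{d}{dt}V^{-l}$ lies between two positive constants. As in [1, Theorem IV.1], integration gives
$$\|x(t,t_0,x_0)\|\asymp\|x_0\|\bigl(1+\|x_0\|^{2l}(t-t_0)\bigr)^{-1/(2l)}.$$
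This admits degree $2l$ and excludes every smaller degree. If $a_l>0$, the positive quantity $V^{-l}$ decreases at a rate bounded away from zero while the solution stays in a fixed ball, so the solution must leave. ∎

**Remark III.4.** If $a=0$, the same construction gives, for every $l$, a function $V\asymp\|x\|^2$ with $|\dot V|\le CV^{1+l}$. No finite degree is then admissible. The asymptotically stable systems (1) without a finite degree are therefore exactly the asymptotically stable systems in the transcendental case.

## IV. Center–Focus Characterization

We first construct invariant curves in the transcendental case. We then classify the equilibria and examine the hypotheses on examples.

### A. Invariant Curves from a Formal Twist

**Theorem IV.1.** *Let $P$ be a real-analytic germ of $(\mathbb R^2,0)$ that is conjugate, by a real formal change of coordinates, to*
$$T(z)=z\,e^{2\pi i(\omega_0+|z|^d)},$$
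*where $\omega_0$ is irrational and $d\ge2$ is even. There is a set $\mathcal C\subset(0,1)$, whose Lebesgue measure satisfies $|\mathcal C\cap(0,\tau)|/\tau\to1$ as $\tau\downarrow0$, with the following property. For each $y\in\mathcal C$, the map $P$ has an invariant analytic Jordan curve surrounding the origin. On this curve, $\|x\|\asymp y^{1/d}$ and $P$ is analytically conjugate to the rotation by $\omega_0+y$.*

*Proof sketch.* Near radius $\rho$, the map $P$ is the period map of an equation $\ddot\theta=G(t,\theta,\dot\theta-\omega)$, where $\omega=\omega_0+y$, $y=\rho^d$, and $G$ is small. Add an artificial drift and damping term $\alpha+\beta(\dot\theta-\omega)$. For nonresonant complex $\rho$, a Newton iteration finds $\mu(\rho)=(\alpha,\beta)$ for which the modified equation has an invariant torus. We must show that $\mu=0$.

The formal conjugacy provides a formal first integral and a formal invariant area. Averaging them over the torus gives $\mu=O(|\rho|^Q)$ for every $Q$. Each Newton approximation $\mu_n$ is holomorphic in a disc with finitely many resonant holes, and therefore has a zero of high order at $0$. A weighted maximum principle shows that the holes absorb only a fraction of the resulting smallness. Along a sequence $\tau\to0$, we obtain $\|\mu\|\le e^{-C(\tau)/\tau}$ near $y=i\tau/3$, with $C(\tau)\to\infty$.

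The function $\mu$ is bounded and holomorphic in a disc tangent to the real $y$-axis at $0$. The bound forces it to vanish there, and continuation gives $\mu=0$ on $\mathcal C$. The complete proof is in the Appendix. ∎

### B. Classification and Converse Certificates

**Theorem IV.2.** *Consider the analytic periodic planar system (1), with $\omega_0$ irrational. Suppose that $\omega_0$ is a Brjuno number or that the system is not formally linearizable. Exactly one of the following holds.*

1. *The first nonzero coefficient $a_l$ is negative, and the origin is uniformly degree-$2l$ stable.*
2. *The first nonzero coefficient is positive, and the origin is unstable.*
3. *All coefficients vanish. The origin is uniformly stable and not attractive, and each of its neighborhoods contains a $P$-invariant analytic Jordan curve surrounding it.*

*Proof.* Proposition III.3 covers $a\ne0$. Suppose that $a=0$.

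If $b\ne0$, let $b_k$ be its first nonzero coefficient. The reflection $z\mapsto\bar z$ replaces $(\omega_0,b)$ by $(-\omega_0,-b)$, so we may assume $b_k>0$. The formal change
$$z\mapsto z\bigl(b(|z|^2)/|z|^{2k}\bigr)^{1/(2k)}$$
takes (2) to $T$ with $d=2k$. Theorem IV.1 supplies the curves.

If $b=0$, then $\omega_0$ is Brjuno, and we use the following theorem [13], [14]. A formally linearizable biholomorphic germ of $(\mathbb C^n,0)$ with linear part $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is holomorphically linearizable if
$$\sum_k2^{-k}\log\frac1{\varpi(2^{k+1})}<\infty .$$
Here $\varpi(K)$ is the least nonzero value of $|\lambda^q-\lambda_i|$ over all $i$ and all multi-indices with $2\le|q|\le K$. For the eigenvalues $e^{\pm2\pi i\omega_0}$, this is the Brjuno condition. Apply the theorem to the complexification of $P$ and restrict the first linearizing coordinate to the real plane. This gives a real-analytic coordinate $\zeta$ with $\zeta\circ P=e^{2\pi i\omega_0}\zeta$. Its circles are invariant.

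In both cases, $P$ preserves the interior of each small invariant curve, which gives uniform stability. Orbits on the curves do not converge to the origin. ∎

**Corollary IV.3.** *Under the hypotheses of Theorem IV.2, the following are equivalent.*

1. *The origin is asymptotically stable.*
2. *The origin is uniformly degree-$m$ stable for some even integer $m\ge2$.*
3. *For some even $m\ge2$, there is a $C^1$ function $V(t,x)$, periodic in $t$ and polynomial of degree at most $m+2$ in $x$, with $V\asymp\|x\|^2$ and $-\dot V\asymp V^{1+m/2}$ near the origin.*

*The degree is twice the index of the first nonzero Lyapunov coefficient.*

*Proof.* Asymptotic stability excludes cases 2 and 3 of Theorem IV.2. Proposition III.3 then gives statements 2 and 3, each of which implies statement 1. ∎

In a finite-dimensional family, the infinite list of coefficients reduces to a finite test.

**Corollary IV.4.** *Let $f=f_0+\sum_{i=1}^Nc_if_i$ be a family of systems (1), where $f_i=O(\|x\|^2)$ for $i\ge1$ and the frequency of $f_0$ is Brjuno. The sets of parameters $c\in\mathbb R^N$ for which the origin is stable, and asymptotically stable, are semialgebraic. The degrees of all asymptotically stable members have a common finite bound.*

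*Proof.* The Taylor coefficients of $P$ are polynomials in $c$. The recursion giving (2) divides only by numbers depending on $\omega_0$. Normalizing by a change with no resonant nonlinear terms therefore gives $a_l\in\mathbb R[c]$. By Hilbert's basis theorem, finitely many coefficients $a_1,\dots,a_L$ generate the ideal of all of them. By Theorem IV.2, their signs decide stability, and the degree is at most $2L$. ∎

### C. Examples

**Example IV.5 (Perturbed Hopf normal form).** Consider
$$\dot z=2\pi i(\omega_0+|z|^2)z+g(t,z,\bar z),\qquad g=O(|z|^4),$$
with $g$ analytic and $1$-periodic in $t$. Here $b_1=1$, so Theorem IV.2 applies at every irrational $\omega_0$, including Liouville numbers. No such $g$ produces asymptotic stability without a finite degree.

Analyticity is needed. The smooth perturbations $g=\mp ze^{-1/|z|^2}$ both have $a=0$. The first gives asymptotic stability with $|z(t)|\asymp(\log t)^{-1/2}$, and the second gives instability.

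**Example IV.6 (Sharpness of the Brjuno condition).** Every analytic germ $P(z)=e^{2\pi i\omega_0}z+O(|z|^2)$ is the period map of a system (1). To see this, take a smooth $\chi$ equal to $0$ near $t=0$ and $1$ near $t=1$, and set
$$\Phi_t(z)=e^{2\pi i\omega_0t}\bigl((1-\chi(t))z+\chi(t)e^{-2\pi i\omega_0}P(z)\bigr).$$
The field $(\partial_t\Phi_t)\circ\Phi_t^{-1}$ equals $2\pi i\omega_0z$ near both endpoints, so it extends periodically. In particular, Theorem IV.2 also classifies fixed points of analytic planar maps under the same hypotheses.

Now let $\omega_0$ be irrational and not Brjuno, and take $P(z)=e^{2\pi i\omega_0}z+z^2$. This holomorphic map is formally linearizable, so $a=0$. Yoccoz [15] proved that it is not holomorphically linearizable. If the origin were stable, a subsequence of $n^{-1}\sum_{k<n}e^{-2\pi ik\omega_0}P^k$ would converge to a linearization. The origin is therefore unstable.

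Thus, for irrational $\omega_0$, *vanishing of all Lyapunov coefficients implies stability for every system (1) with frequency $\omega_0$ if and only if $\omega_0$ is a Brjuno number.*

## V. Conclusion and Future Work

For analytic periodic planar systems with irrational frequency, the Lyapunov coefficients decide stability unless the system is formally linearizable at a non-Brjuno frequency. Outside that exception, every asymptotically stable equilibrium has a finite even degree and a certificate that is polynomial in the state.

In the exceptional case instability can occur, and we do not know whether asymptotic stability can. We make no claim about rational frequencies or about additional stable modes, whose center manifolds need not be analytic. The bound in Corollary IV.4 is not effective.

## Appendix: Proof of Theorem IV.1

Throughout, $\rho$ is a complex parameter with $0<|\rho|<\rho_0$, and
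$$y=\rho^d,\qquad \omega=\omega_0+y.$$
Constants $C$ are independent of $\rho$ and of the iteration index $n$. The radius $\rho_0<e^{-3}$ is decreased finitely many times, independently of $n$.

### A. Reduction to a Second-Order Equation

For $0<c\le1/2$, put
$$\mathcal U_c=\Bigl\{(\theta,s)\in\mathbb C^2:\ |\operatorname{Im}\theta|<\frac{c}{2\pi}\log\frac1{|\rho|},\quad |s|<c|\rho|^d\Bigr\}.$$

**Lemma A.1.** *Given $M$, there are an analytic coordinate $z$, a radius $\rho_0$, and a function $G(t,\theta,s;\rho)$ on $\mathbb R\times\mathcal U_{1/3}$ with the following properties.*

*(a) $G$ is smooth in $t$, holomorphic in $(\theta,s,\rho)$, $1$-periodic in $t$ and $\theta$, and real for real arguments. Moreover, $|G|\le|\rho|^M$.*

*(b) For $\rho>0$, in the coordinates $z=(\rho^d+s)^{1/d}e^{2\pi i\theta}$ on the real part of $\mathcal U_{1/4}$, the map $P$ is the time-one map of*
$$\dot\theta=\omega+s,\qquad\dot s=G(t,\theta,s).\tag{4}$$

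*(c) Let $X=\partial_t+(\omega+s)\partial_\theta+G\partial_s$. For every $Q$ and all sufficiently small $\rho$, there are functions $H,J$ on $[0,1]\times\mathcal U_{1/4}$ such that, uniformly as $\rho\to0$,*
$$XH=O(|\rho|^Q),\quad XJ+G_s=O(|\rho|^Q),\quad H_s=1+o(1),\quad J_s=o(1).$$
*They are smooth in $t$, holomorphic in $(\theta,s)$, and $1$-periodic in $\theta$, and each takes the same values at $t=0$ and $t=1$.*

*Proof.* Use a high truncation of the formal conjugacy as the coordinate $z$. Then $P=T+O(|z|^N)$, with $N$ as large as we wish. For every $Q'$, a truncation $\Psi=\mathrm{id}+O(|z|^N)$ of the remaining conjugacy satisfies
$$\Psi\circ P=T\circ\Psi+O(|z|^{Q'}).\tag{5}$$

Complexify $(z,\bar z)$ to $(z_1,z_2)$ and substitute
$$(z_1,z_2)=(re^{2\pi i\theta},re^{-2\pi i\theta}),\qquad r=\rho(1+s/\rho^d)^{1/d}.$$
The map $T$ becomes $\Sigma_1$, where $\Sigma_t(\theta,s)=(\theta+t(\omega+s),s)$. On $\mathcal U_{1/2}$,
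$$\tfrac12|\rho|^{3/2}\le|z_1|,|z_2|\le2|\rho|^{1/2}.$$
An error of order $N$ in $(z_1,z_2)$ is thus a relative error $O(|\rho|^{(N-3)/2})$ in each coordinate. Since $\theta=(4\pi i)^{-1}\log(z_1/z_2)$ and $s=(z_1z_2)^{d/2}-\rho^d$, the corresponding error in $(\theta,s)$ has the same bound.

Call a $\theta$-periodic function *small* if it is $O(|\rho|^{N/2-c_0})$, with $c_0$ depending only on $d$. In the new variables,
$$P=\Sigma_1+(e_1,e_2),$$
where $e_1$, $e_2$, and $\Psi-\mathrm{id}$ are small. A Cauchy estimate from $\mathcal U_c$ to $\mathcal U_{c'}$, with $c'<c$, costs $O(|\rho|^{-d})$ per derivative. For $|t|\le1$, the shear $\Sigma_t$ changes $\operatorname{Im}\theta$ by at most $2|\rho|^d$. Small perturbations of these shears can therefore be differentiated, composed, and inverted by contraction on slightly smaller domains, with small errors. We use finitely many such operations and keep $c>1/3$.

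Take a smooth $\chi$ equal to $0$ near $t=0$ and $1$ near $t=1$. Define
$$\Theta=\theta+t(\omega+s)+\chi(t)\bigl(e_1+(t-1)e_2\bigr),$$
$$\Phi_t=(\Theta,\ \partial_t\Theta-\omega),\qquad G=(\partial_t^2\Theta)\circ\Phi_t^{-1}.$$
Then $\Phi_0=\mathrm{id}$, $\Phi_1=P$, and $\Phi_t-\Sigma_t$ is small. The function $G$ is small and vanishes near $t=0$ and $t=1$, so it extends periodically. The flow of (4) is $\Phi_t$. Choosing $N$ large proves (a) and (b).

For (c), let $H_0$ be the $s$-component of $\Psi$, and let $J_0=\log\det\Psi'$, where primes denote Jacobians in $(\theta,s)$. The shear preserves both $s$ and area. Thus (5), with $Q'$ large, gives
$$e_H:=H_0\circ P-H_0=O(|\rho|^Q),$$
$$e_J:=J_0\circ P+\log\det P'-J_0=O(|\rho|^Q).$$
Set
$$H=(H_0+te_H)\circ\Phi_t^{-1},\qquad J=(J_0-\log\det\Phi_t'+te_J)\circ\Phi_t^{-1}.$$
These functions equal $H_0$ and $J_0$, respectively, at both $t=0$ and $t=1$. We have $XH=e_H\circ\Phi_t^{-1}$, and Liouville's formula gives $XJ=-G_s+e_J\circ\Phi_t^{-1}$. Finally, $H-s$ and $J$ are small, so Cauchy estimates give the claims on $H_s$ and $J_s$. ∎

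### B. Newton Iteration with Two Modifying Terms

Let $n^*$ be the least power of $2$ with $n^*\ge n$. For $n\ge1$, define
$$L_n=480d\,(3/2)^{n-1},\qquad \delta_n=|\rho|^{L_n},$$
$$\sigma_n=\frac{\kappa}{n^{1/4}(1+n^*-n)^2},\qquad K_n=\frac{10L_n}{\sigma_n}.$$
Summation over dyadic blocks shows that $\sum\sigma_n<\infty$. Choose $\kappa$ so that the sum is $1/8$. Then $K_n\ge80L_n$ and, for $\rho_0$ small,
$$\sigma_n\ge\kappa n^{-9/4}\ge\delta_n.$$
Put $\eta_1=1/4$ and $\eta_{n+1}=\eta_n-\sigma_n$, so that $\eta_n>1/8$. The losses $\sigma_n$ are comparatively large at powers of $2$, which will be used in Lemma A.4.

Define the resonances and the nonresonant parameter sets by
$$\mathcal R_k=\{p/j-\omega_0:\ p,j\in\mathbb Z,\ 1\le j\le K_k\},$$
$$\Omega_n=\{0<|\rho|<\rho_0:\ \operatorname{dist}(y,\mathcal R_k)>\delta_k\text{ for all }k<n\},\qquad\Omega_\infty=\bigcap_n\Omega_n.$$
Each $\Omega_n$ is open. Since $\omega_0$ is irrational, each contains a punctured neighborhood of $0$.

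Apply Lemma A.1 with $M=10L_1+3d+1$. On functions of $(t,\varphi)\in(\mathbb R/\mathbb Z)^2$, let $D=\partial_t+\omega\partial_\varphi$, and let $\langle\cdot\rangle$ denote the mean. We seek functions $u,w$ and constants $\mu=(\alpha,\beta)$ for which the following residuals vanish:
$$\begin{aligned}E&=D^2u-G(t,\varphi+u,Du)-\alpha-\beta Du,\\ F&=Dw-G_s(t,\varphi+u,Du)-\beta.\end{aligned}\tag{6}$$

**Lemma A.2.** *There are holomorphic maps $\mu_n:\Omega_n\to\mathbb C^2$ with $\|\mu_n\|\le1$ and, for each $\rho\in\Omega_\infty$, a solution $(u,w,\mu)$ of $E=F=0$ such that*
$$\|\mu-\mu_n\|\le\delta_n\quad\text{for all }n.\tag{7}$$
*The functions $u,Du,w$ are $C^1$ and analytic in $\varphi$, and $|u|,|Du|,|u_\varphi|\le\delta_1$. The solution is real when $\rho>0$.*

*Proof.* **Norms.** For $g=\sum_jg_j(t)e^{2\pi ij\varphi}$, use the Banach algebra norms
$$\|g\|_\eta=\sum_j|\rho|^{-\eta|j|}\max_t|g_j(t)|,\qquad0\le\eta\le1/4.$$
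At step $n$, let $\Pi$ retain the modes $|j|\le K_n$, and put $\Pi^\perp=1-\Pi$. Then
$$\|g_\varphi\|_{\eta_{n+1}}\le\sigma_n^{-1}\|g\|_{\eta_n}\le\delta_n^{-1}\|g\|_{\eta_n},\qquad\|\Pi^\perp g\|_{\eta_{n+1}}\le\delta_n^{10}\|g\|_{\eta_n}.\tag{8}$$

If $\widetilde G$ is a derivative of $G$ in $(\theta,s)$ of order between $0$ and $3$, then
$$\|\widetilde G(t,\varphi+u,v)\|_\eta\le\delta_1^{10}\quad\text{whenever }\|u\|_\eta,\|v\|_\eta\le\delta_1.\tag{9}$$
Indeed, apply Cauchy's inequality on polydiscs of radius $|\rho|^d/4$ about the points $(\varphi,0)\in\mathcal U_{3/10}$. Each Taylor coefficient of $G$ of order $k$ then has $\|\cdot\|_{1/4}$-norm at most $C|\rho|^M(4|\rho|^{-d})^k$. Summing the Taylor series bounds the left side of (9) by $C|\rho|^{M-3d}\le\delta_1^{10}$.

**Inverting $D$.** Let $\rho\in\Omega_{n+1}$. Define $Sg$ by
$$(Sg)_0(t)=\int_0^t(g_0-\langle g\rangle),$$
$$(Sg)_j(t)=\frac{\int_0^1e^{-2\pi ij\omega t'}g_j(t-t')\,dt'}{1-e^{-2\pi ij\omega}}\qquad(0<|j|\le K_n),$$
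with all other modes zero. Then $DSg=\Pi g-\langle g\rangle$. For either sign of $\operatorname{Im}(j\omega)$, the operator on a nonzero mode $j$ has norm at most $C/\min\{1,\operatorname{dist}(j\omega,\mathbb Z)\}$. Consequently,
$$\|Sg\|_\eta\le C\delta_n^{-1}\|g\|_\eta,\qquad\|Sg\|_{\eta-1/16}\le C\delta_1^{-1}\|g\|_\eta.\tag{10}$$
For the second bound, let $k\le n$ be the least index with $|j|\le K_k$. Mode $j$ costs at most $C/\delta_k$. If $k>1$, then $|j|>K_{k-1}\ge16L_k$, so the gain $|\rho|^{|j|/16}\le\delta_k$ cancels this cost.

**Induction hypothesis.** For $U=(u,w,\alpha,\beta)$, let $[U]_\eta$ be the maximum of $|\alpha|$, $|\beta|$, and the $\eta$-norms of
$$u,\quad Du,\quad u_\varphi,\quad Du_\varphi,\quad w,\quad Dw.$$
Starting from $U_1=0$, we construct $U_n$ on $\Omega_n$ with
$$[U_n]_{\eta_n}\le\sum_{k<n}\delta_k^6\le\delta_1,\qquad\|E_n\|_{\eta_n},\ \|F_n\|_{\eta_n}\le\delta_n^{10}.\tag{11}$$
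The functions $u_n,w_n$ will be trigonometric polynomials in $\varphi$, smooth in $t$. For $n=1$, (11) follows from (9).

Assume (11), take $\rho\in\Omega_{n+1}$, and drop the index $n$. Derivatives of $G$ are evaluated at $(t,\varphi+u,Du)$. Put
$$\lambda=1+u_\varphi,\qquad A=\lambda e^{-w},\qquad B=\lambda^{-2}e^w.$$
These functions and their inverses are $1+O(\delta_1)$ in norm, and their $D$-derivatives are $O(\delta_1)$.

The linearization of $E$ in $u$ is
$$\mathcal Lv=D^2v-(G_s+\beta)Dv-G_\theta v.$$
Differentiating (6) gives $\mathcal L\lambda=E_\varphi$. Since $G_s+\beta=Dw-F$, the product rule gives
$$\mathcal L(\lambda\xi)=A^{-1}D(B^{-1}D\xi)+\xi E_\varphi+\lambda F\,D\xi.\tag{12}$$

**The correction.** For any $R$, define linearly
$$\psi=S(AR)-\frac{\langle B\,S(AR)\rangle}{\langle B\rangle},\qquad\xi=S(B\psi),\qquad\mathcal TR=\lambda\xi.$$
Thus $\langle B\psi\rangle=0$. Two applications of the second bound in (10) give
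$$\|\mathcal TR\|_0+\|D\mathcal TR\|_0\le C\delta_1^{-2}\|R\|_\eta.\tag{13}$$
Now set
$$R=-E+\hat\alpha+\hat\beta Du,\qquad\hat u=\mathcal TR,$$
$$\widetilde R=-F+\hat\beta+G_{s\theta}\hat u+G_{ss}D\hat u,\qquad\hat w=S\widetilde R.$$
Choose the constants $\hat\alpha,\hat\beta$ so that $\langle AR\rangle=\langle\widetilde R\rangle=0$. By (9) and (13), this is a $2\times2$ linear system with matrix $I+O(\delta_1)$ and right-hand side $O(\delta^{10})$. It has a unique solution, of size $O(\delta^{10})$.

With this choice,
$$D\psi=\Pi(AR),\qquad D\xi=\Pi(B\psi),\qquad D\hat w=\Pi\widetilde R.$$
The first bound in (10) gives, in the $\eta_n$-norm,
$$R,\ D\psi=O(\delta^{10}),\qquad\psi,\ D\xi=O(\delta^9),$$
$$\xi,\ \hat u,\ D\hat u,\ \widetilde R,\ D\hat w=O(\delta^8),\qquad\hat w=O(\delta^7).$$
By (8), the correction $\hat U=(\hat u,\hat w,\hat\alpha,\hat\beta)$ satisfies $[\hat U]_{\eta_{n+1}}\le C\delta^7\le\delta^6$. Put $U_{n+1}=U+\hat U$.

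**The new residuals.** Taylor's formula and (9) give, in the $\eta_{n+1}$-norm,
$$E_{n+1}=\mathcal L\hat u-R+O(\delta^{16}),\qquad F_{n+1}=-\Pi^\perp\widetilde R+O(\delta^{16}).$$
By (12),
$$\mathcal L\hat u-R=\xi E_\varphi+\lambda F\,D\xi-A^{-1}\Bigl[\Pi^\perp(AR)+D\bigl(B^{-1}\Pi^\perp(B\psi)\bigr)\Bigr].$$
Since $D$ commutes with $\Pi^\perp$, (8) bounds this expression by $C\delta^{17}$. It also bounds $\Pi^\perp\widetilde R$ by $C\delta^{18}$. Both residuals are therefore at most
$$C\delta_n^{16}\le\delta_n^{15}=\delta_{n+1}^{10}.$$
This completes the induction.

**The limit.** The cutoffs $K_n$ do not depend on $\rho$. Every operation above therefore preserves holomorphic dependence on $\rho$, as well as reality for $\rho>0$. On $\Omega_\infty$, the iterates converge in $[\cdot]_{1/8}$, and (7) follows by summing the corrections. By (6), $D^2u_n$ also converges. Cauchy estimates in $\varphi$ and the identity $\partial_t=D-\omega\partial_\varphi$ give the stated regularity. The limit solves $E=F=0$. ∎

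By (7), $\mu$ is continuous on $\Omega_\infty$ and holomorphic in its interior.

### C. The Modifying Terms Are Flat

**Lemma A.3.** *For every $Q$, $\mu(\rho)=O(|\rho|^Q)$ as $\rho\to0$ in $\Omega_\infty$.*

*Proof.* Let $Z$ be $H$ or $J$ from Lemma A.1(c). Since $E=0$,
$$D\bigl[Z(t,\varphi+u,Du)\bigr]=XZ+(\alpha+\beta Du)Z_s,$$
with $XZ$ and $Z_s$ evaluated at $(t,\varphi+u,Du)$. The left side has mean zero. Also, $F=0$ gives $\langle G_s\rangle=-\beta$. Taking $Z=H$ and then $Z=J$ yields
$$\alpha+o(\|\mu\|)=O(|\rho|^Q),\qquad\beta+o(\|\mu\|)=O(|\rho|^Q).$$
The claim follows. ∎

### D. The Modifying Terms Vanish

Put $y_0=\rho_0^d$ and
$$\Delta=\{y\in\mathbb C:\ \operatorname{Im}y>|y|^2/y_0\}.$$
This is a disc tangent to the real axis at $0$. For $y\in\Delta$, the principal root $\rho=y^{1/d}$ lies in $\Omega_\infty$, because $|y|<y_0$ and $\operatorname{dist}(y,\mathbb R)>|\rho|^{2d}\ge\delta_k$ for all $k$.

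**Lemma A.4.** *For every $y\in\Delta$, $\mu(y^{1/d})=0$.*

*Proof.* **Order of vanishing.** The bounded function $\mu_n$ extends holomorphically to $\rho=0$. By (7) and Lemma A.3, it is $O(|\rho|^{L_n})$ on the ray $\arg\rho=\pi/(2d)$. Its order of vanishing is therefore at least $L_n$, so
$$\|\mu_n(\rho)\|/|\rho|^{L_n}\ \text{ is bounded near }0.\tag{14}$$

**Weights for the resonances.** Let $n$ be a large power of $2$, and put
$$\tau=n^{1/4}/L_n.$$
Then $\log(1/\tau)\asymp n$. For $k<n$ and $\nu\in\mathcal R_k$ with $|\nu|\le2\tau$, define
$$\gamma_{k,\nu}=\frac{2L_n}{L_k}\min\Bigl\{1,\ \frac{\log(2\tau/|\nu|)}{\log(1/\tau)}\Bigr\}\ge0.$$

Distinct points of $\mathcal R_k$ are at least $K_k^{-2}$ apart. On each side of $0$, bound the minimum by $1$ for the nearest point. The $i$-th point after it has $|\nu|\ge iK_k^{-2}$. Using $\sum_{1\le i\le Y}\log(Y/i)\le Y$ with $Y=2\tau K_k^2$, we obtain
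$$\sum_{k,\nu}\gamma_{k,\nu}\le\sum_{k<n}\frac{2L_n}{L_k}\Bigl(2+\frac{4\tau K_k^2}{\log(1/\tau)}\Bigr)\le\frac{L_n}{40d}+\frac{8L_n\tau}{\log(1/\tau)}\sum_{k<n}\frac{K_k^2}{L_k}.$$
Since $n$ is a power of $2$, we have $k^*\le n$ for $k<n$. Hence
$$\sum_{k<n}\frac{K_k^2}{L_k}\le Cn^{1/2}L_n\sum_{k<n}(1+n-k)^4(2/3)^{n-k}\le Cn^{1/2}L_n.$$
The second term in the weight bound is thus $O(n^{-1/4}L_n)$. For large $n$,
$$\sum_{k,\nu}\gamma_{k,\nu}\le\frac{L_n}{20d}.\tag{15}$$

**Maximum principle.** On the bounded open set $\mathcal O=\Omega_n\cap\{|y|<\tau\}$ of the $\rho$-plane, consider the subharmonic function
$$v(\rho)=\log\|\mu_n(\rho)\|+\frac{L_n}{d}\log\frac{\tau}{|y|}+\sum_{k,\nu}\gamma_{k,\nu}\log\frac{|y-\nu|}{3\tau}.$$
The first term and all terms of the sum are nonpositive. By (14), $v$ is bounded above near $0$, so it extends subharmonically across that point. We check that $\limsup v\le0$ at every other boundary point.

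This is immediate if $|y|=\tau$. Otherwise the boundary point lies outside $\Omega_n$, so $|y-\nu|\le\delta_k$ for some $k<n$ and $\nu\in\mathcal R_k$. Then
$$|\nu|\le2|y|\le2\tau,\qquad\frac{|y-\nu|}{3\tau}\le|\rho|^{L_k-d}\le|y|^{L_k/(2d)}.$$
The corresponding term of the sum is at most
$$-\frac{L_n}{d}\min\Bigl\{1,\frac{\log(\tau/|y|)}{\log(1/\tau)}\Bigr\}\log\frac1{|y|}\ \le\ -\frac{L_n}{d}\log\frac{\tau}{|y|}.$$
It cancels the only positive term of $v$. The maximum principle gives $v\le0$ on $\mathcal O$.

Now suppose $|y-i\tau/3|\le\tau/12$. For large $n$, we have $y\in\Delta$. Also, $|y|\le\tau/2$ and $|y-\nu|\ge\tau/4$ for every real $\nu$. By (15),
$$\log\|\mu_n(y^{1/d})\|\le-\frac{L_n}{d}\log2+\frac{L_n}{20d}\log12\le-\frac{L_n}{2d}.$$
Together with (7), this proves
$$\|\mu(y^{1/d})\|\le e^{-L_n/(3d)}\qquad\text{for }|y-i\tau/3|\le\tau/12.\tag{16}$$

**Uniqueness in a half-plane.** The substitution $y=i/(\zeta+1/y_0)$ maps $\operatorname{Re}\zeta>0$ onto $\Delta$. The function $h(\zeta)=\mu(y^{1/d})$ is holomorphic there, with $\|h\|\le1$. Put $\zeta_n=3/\tau$. For large $n$, (16) applies throughout the disc
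$$\Bigl|\frac{\zeta-\zeta_n}{\zeta+\zeta_n}\Bigr|\le\frac1{100}.$$
Apply the three-circles inequality to $\log\|h\|$ in the unit-disc coordinate $(\zeta-\zeta_n)/(\zeta+\zeta_n)$. For each fixed real $\zeta>0$ and large $n$,
$$\log\|h(\zeta)\|\le-\frac{L_n}{3d\log100}\log\frac{\zeta_n+\zeta}{\zeta_n-\zeta}\le-\frac{2\zeta L_n\tau}{9d\log100}=-\frac{2\zeta\,n^{1/4}}{9d\log100}.$$
Letting $n\to\infty$ through powers of $2$ gives $h(\zeta)=0$. By the identity theorem, $h\equiv0$. ∎

### E. Return to Real Frequencies

Define
$$\mathcal C=\Bigl\{0<y<y_0/8:\ \operatorname{dist}(y,\mathcal R_k)>2(2y^{1/d})^{L_k}\text{ for all }k\Bigr\}.$$
The set $\mathcal R_k\cap[-1,1]$ has at most $2K_k^2+1$ points, and $K_k\le Ck^{9/4}L_k$. For small $\tau$, therefore,
$$|(0,\tau)\setminus\mathcal C|\le\sum_k4(2K_k^2+1)(2\tau^{1/d})^{L_k}=O(\tau^{L_1/d})=o(\tau).$$
This is the required density property.

Fix $y_*\in\mathcal C$ and put $\rho_*=y_*^{1/d}\in\Omega_\infty$. Consider the open triangle
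$$\Gamma=\{y:\ |\operatorname{Re}y-y_*|<\operatorname{Im}y<y_*/2\}.$$
For $y\in\Gamma$ and real $\nu$, we have $|y|<2y_*$ and $|y-\nu|\ge|y_*-\nu|/2$. Thus $y^{1/d}\in\Omega_\infty$. The triangle meets $\Delta$, since both contain $y_*(1+i/4)$. Lemma A.4 and the identity theorem give $\mu(y^{1/d})=0$ on $\Gamma$. By continuity, $\mu(\rho_*)=0$.

At $\rho=\rho_*$, the real function $u$ of Lemma A.2 therefore solves the unmodified equation
$$D^2u=G(t,\varphi+u,Du).$$
For every real $\varphi$, the pair
$$\theta(t)=\varphi+\omega t+u(t,\varphi+\omega t),\qquad s(t)=Du(t,\varphi+\omega t)$$
solves (4) and stays in $\mathcal U_{1/4}$. By Lemma A.1(b), the curve
$$\varphi\mapsto\bigl(\varphi+u(0,\varphi),\ Du(0,\varphi)\bigr)$$
is invariant under $P$, which acts on it by $\varphi\mapsto\varphi+\omega_0+y_*$. Since $|u_\varphi|<1$ and $|Du|\le\delta_1<y_*/4$, it is an analytic graph over the angle. In the $z$-plane it is a Jordan curve surrounding the origin, on which $|z|\asymp y_*^{1/d}$. This proves Theorem IV.1. ∎
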